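# APPROXIMATE EQUILIBRIA OF TWO-PERSON CYCLIC GAMES IN PURE STATIONARY STRATEGIES AND AN ALGORITHM TO FIND THEM

Claude

*Autonomous unpublished manuscript*

It is shown that every two-person cyclic game with payoffs in $[0,1]$ and a fixed initial position has a pair of pure stationary strategies from which neither player can gain more than $0.4316$ by deviating, and that such a pair can be found in polynomial time. A pair with error $0.4255$ need not exist, and deciding whether it does is NP-hard. The best constant is found exactly for the wider class of bimatrix games in which all linear combinations of the two payoff matrices have pure saddle points.

## 1. Introduction.

An antagonistic cyclic (mean payoff) game has a saddle point in pure stationary strategies /1, 2/. Gurvich, Karzanov and Khachiyan /1/ showed by an example that, when the two players have separate payoffs, there may be no Nash equilibrium in such strategies. In that example equilibrium fails only narrowly. We ask how large the failure can be, and whether the solvability of antagonistic games places any limit on it.

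Let $G=(V,E)$ be a finite digraph in which every vertex has an outgoing edge. Its vertices are divided into White positions $A$ and Black positions $B$, and an initial position is fixed. Each edge $e$ carries a pair of payoffs $(c_A(e),c_B(e))\in[0,1]^2$. A (pure stationary) *strategy* $\sigma$ of White or $\tau$ of Black selects an outgoing edge in each position of that player. The play generated by the pair $(\sigma,\tau)$ ends in a simple cycle. The means $x(\sigma,\tau)$ and $y(\sigma,\tau)$ of $c_A$ and $c_B$ over this cycle are the payoffs of White and Black, and both players maximize. We call this a *cyclic game*, and the point $(x,y)$ the *outcome* of the pair.

The following definitions apply to any finite bimatrix game. Put

$$X(\tau)=\max_\sigma x(\sigma,\tau),\qquad Y(\sigma)=\max_\tau y(\sigma,\tau).$$

The *regrets* of the players at $(\sigma,\tau)$ are

$$r_A=X(\tau)-x(\sigma,\tau),\qquad r_B=Y(\sigma)-y(\sigma,\tau).$$

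A pair of pure strategies with $r_A,r_B\le\varepsilon$ is an *$\varepsilon$-equilibrium*. The least $\varepsilon$ for which one exists is the *defect* of the game. For a bimatrix game with payoffs in $[0,1]$ the defect can be $1$, as in matching pennies.

In a cyclic game, once the strategy of one player is fixed, the other can end the play in any simple cycle that remains reachable: he follows a shortest path to the cycle and then stays on it. Non-stationary strategies give him no more, so the regrets also bound the gain from non-stationary deviations.

Call a finite bimatrix game *linearly solvable* if, for all real $\alpha,\beta$, the antagonistic game in which Black maximizes $\alpha x+\beta y$ and White minimizes it has a saddle point in pure strategies. This property is preserved when the players are interchanged or their payoffs are rescaled. Cyclic games are linearly solvable, by the minimax theorem of /1, 2/ applied to the edge payoffs $\alpha c_A+\beta c_B$.

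We need two constants. For $t>1$ let $\kappa=\kappa(t)$ be the positive root of $\kappa e^{-1/\kappa}=t-1$. It increases with $t$, and $t-1<\kappa<t$, since $\kappa-1<\kappa e^{-1/\kappa}<\kappa$. Put

$$\Phi(t)=1+t-\kappa+\ln(t/\kappa), \tag{1}$$

and $\Phi(t)=+\infty$ for $0<t\le1$. Thus $\Phi>1$ everywhere. On $(1,\infty)$ the function

$$t^2-\Phi(t)=(t^2-t-\ln t)+(\kappa+\ln\kappa)-1$$

increases from $-\infty$ to $+\infty$. Let $t^*=1.31736\ldots$ be its root, for which $\kappa(t^*)=0.9300\ldots$. Let $t_0=1.34997\ldots$ be the positive root of $t(1-e^{-t})=1$. Define

$$\varepsilon^*=\frac1{1+t^*}=0.43152\ldots,\qquad \varepsilon_0=\frac1{1+t_0}=0.42553\ldots$$

**Theorem.** Let all payoffs lie in $[0,1]$.

1. Every linearly solvable game, and in particular every cyclic game, has an $\varepsilon^*$-equilibrium. In a cyclic game with rational payoffs, an $(\varepsilon^*+\delta)$-equilibrium can be found in time polynomial in the size of the game and $1/\delta$.

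2. In the class of linearly solvable games the constant $\varepsilon^*$ cannot be reduced.

3. For each fixed $\varepsilon\in[0,\varepsilon_0)$ there is a cyclic game with no $\varepsilon$-equilibrium. Moreover, it is NP-hard to distinguish such games from cyclic games that have an exact equilibrium.

4. For every $\theta\in[0,1]$, every linearly solvable game has a pair with $r_A\le\theta$ and $r_B\le1-\theta$. On the other hand, for each $S\in(0,1)$ there are positive $\theta_A,\theta_B$ with sum $S$ and a cyclic game in which no pair has $r_A\le\theta_A$ and $r_B\le\theta_B$.

**Corollary.** The supremum of the defects of two-person cyclic games lies in $[\varepsilon_0,\varepsilon^*]$. For fixed rational $\varepsilon\in[0,\varepsilon_0)$, deciding whether such a game has an $\varepsilon$-equilibrium is NP-complete. For fixed $\varepsilon>\varepsilon^*$, one always exists and can be found in polynomial time.

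We do not determine this supremum exactly. The remaining interval is shorter than $0.006$, and by part 2 its upper end cannot be lowered by any argument that uses only linear solvability.

Three comments place the theorem among earlier results.

1. The example in /1/, with its parameter equal to $0.1$, has defect at most $0.025$. This is seen from the moves $a_1b_3,\ a_2b_1,\ a_3b_2$ and $b_1a_3,\ b_2a_2,\ b_3a_3$. We know of no earlier non-trivial upper bound on the defect. Gurvich /3/ proved that a two-person game form is Nash-solvable if it has a saddle point for *every* assignment of numbers to its outcomes. Saddle points for all *linear* functions of vector outcomes characterize his tight vector game forms, which need not be Nash-solvable (see /4/). Parts 1 and 2 measure exactly how much of the theorem of /3/ survives for these forms.

2. Exact equilibria exist if the players may use memory /5/. For pure stationary strategies, Ummels and Wojtczak /6/ proved NP-hardness of the existence problem for three players, either with prescribed bounds on the payoffs or with simultaneous moves. Part 3 needs two players and neither of these features, and gives a nearly optimal gap. For mixed stationary strategies in two-person discounted games with perfect information, approximation with a small constant error is PPAD-hard /7/. Auxiliary antagonistic games are a known device for finding approximate *mixed* equilibria of bimatrix games: the difference of the two matrices is used in /8/, and each matrix separately in /9/. Here no mixing is allowed, and we use instead the dependence of the value of $y-kx$ on $k$.

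3. Two-person stochastic games with perfect information and a fixed initial position are also linearly solvable, both with mean payoffs /10/ and with normalized discounted payoffs /11/. The existence assertions in parts 1 and 4 therefore apply to them. Thus chance positions can raise the supremum of the defects by less than $0.006$.

## 2. An auxiliary algorithm.

The input is a linearly solvable game and numbers $a,b>0$ and $q>1$ such that

$$ab<\Phi(a),\qquad ab<\Phi(b). \tag{2}$$

Multiply the payoffs of White by $a+q$ and those of Black by $b+q$, so that

$$0\le x\le a+q,\qquad 0\le y\le b+q.$$

On this scale, call a pair *good* if $r_A<q$ and $r_B<q$. The algorithm finds a good pair.

**Step 1.** By solving two antagonistic games, find a strategy $\sigma^\circ$ minimizing $Y(\sigma)$ and a strategy $\tau^\circ$ minimizing $X(\tau)$. If $(\sigma^\circ,\tau^\circ)$ is good, stop. Otherwise $X(\tau^\circ)\ge q$ or $Y(\sigma^\circ)\ge q$. Interchanging the players, together with $a$ and $b$, if necessary, assume that

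$$v:=Y(\sigma^\circ)\ge q .$$

If $b\le1$, take a strategy of Black that guarantees $y\ge v$ and a best reply to it. For this pair $r_A=0$ and $r_B\le b+q-v<q$, so we stop. From now on $b>1$.

**Step 2.** Choose numbers $b-1=k_1<\dots<k_N=b$ with $k_{i+1}\le qk_i$. For each $i$, find a saddle point $(\sigma_i,\tau_i)$ and the value $h_i$ of the game in which Black maximizes $y-k_ix$. Thus every outcome compatible with $\sigma_i$ lies on or below the line $y=h_i+k_ix$, and every outcome compatible with $\tau_i$ lies on or above it.

**Step 3.** Return a good pair from the following list:

a) each $\sigma_i$ with a best reply to it, and each $\tau_i$ with a best reply to it;

b) the pair $(\sigma^\circ,\tau_N)$;

c) the pairs $(\sigma_{i+1},\tau_i)$, $1\le i<N$.

We will see that if the list has no good pair, then the values $h_i$ satisfy a differential inequality which is incompatible with the bounds on $h_1$ and $h_N$.

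**Lemma 1.** Let $b>1$, and let $F$ be a continuous, piecewise linear, non-increasing function on $[b-1,b]$ with $F(b-1)\le b-1$. Suppose that at all but finitely many $k$ at least one of the inequalities

$$F(k)-kF'(k)\ge k,\qquad -kF'(k)\ge1 \tag{3}$$

holds. Then $F(b)\le b-\Phi(b)$.

**Proof.** Let $\kappa=\kappa(b)$. We first show that $F(\kappa)\le\kappa-1$. Otherwise $F(k)>k-1$ on $[b-1,\kappa]$, so that on this interval the second inequality in (3) implies the first. The first says that $F(k)/k+\ln k$ has a non-positive derivative. Hence

$$F(\kappa)/\kappa+\ln\kappa\le1+\ln(b-1)=1+\ln\kappa-1/\kappa ,$$

that is, $F(\kappa)\le\kappa-1$, a contradiction.

It follows that $F(k)\le k-1$ on $[\kappa,b]$. On this interval the first inequality in (3) implies the second, so $F'(k)\le-1/k$. Therefore

$$F(b)\le\kappa-1-\ln(b/\kappa)=b-\Phi(b).$$

The lemma is proved.

**Lemma 2.** The list in Step 3 contains a good pair.

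**Proof.** Assume that it does not.

1. At the pair formed by $\sigma_i$ and a best reply we have $r_B=0$. Hence $r_A\ge q$, and so $x\le a$. The outcome lies on or below the $i$-th line and has ordinate $Y(\sigma_i)$. Similarly, the outcome of $\tau_i$ and a best reply has $y\le b$, lies on or above this line, and has abscissa $X(\tau_i)$. Thus

$$Y(\sigma_i)\le h_i+k_ia,\qquad X(\tau_i)\le(b-h_i)/k_i . \tag{4}$$

In particular, since $v\le Y(\sigma_1)$,

$$h_1+k_1a\ge v. \tag{5}$$

2. At the pair $(\sigma^\circ,\tau_N)$ we have $x\ge0$ and therefore $y\ge h_N$. Hence $r_B\le v-h_N$ and, by (4), $r_A\le1-h_N/b$. If $r_B\ge q$, then $h_N\le v-q$. If $r_A\ge q$, then $h_N<0\le v-q$. In either case

$$h_N\le v-1. \tag{6}$$

3. Let $(\xi_i,\eta_i)$ be the intersection of the $i$-th and $(i+1)$-th lines. The outcome of $(\sigma_{i+1},\tau_i)$ satisfies

$$h_i+k_ix\le y\le h_{i+1}+k_{i+1}x,$$

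so that $x\ge\xi_i$ and $y\ge\eta_i$. By (4), at this pair

$$r_A\le\frac{b-h_i}{k_i}-\xi_i=\frac{b-\eta_i}{k_i},\qquad r_B\le h_{i+1}+k_{i+1}a-\eta_i=k_{i+1}(a-\xi_i).$$

Since $r_B\ge0$, we have $\xi_i\le a$. One of the regrets is at least $q$, and $k_{i+1}\le qk_i$. Hence for all $k\in[k_i,k_{i+1}]$

$$b-\eta_i\ge k\qquad\text{or}\qquad k(a-\xi_i)\ge1. \tag{7}$$

4. Let $H$ be the piecewise linear function with $H(k_i)=h_i$, so that $H(k)=\eta_i-k\xi_i$ on $[k_i,k_{i+1}]$. Put

$$F(k)=b-ak-H(k)+v-1 .$$

Inside the $i$-th interval,

$$-F'=a-\xi_i\ge0,\qquad F-kF'=b-\eta_i+v-1\ge b-\eta_i .$$

Thus $F$ is non-increasing, and (7) gives (3). By (5), $F(b-1)\le b-1$. By (6), $F(b)\ge b-ab$. Lemma 1 now yields $ab\ge\Phi(b)$, contrary to (2). The lemma is proved.

On the original scale, the pair found by the algorithm satisfies

$$r_A<\frac q{a+q},\qquad r_B<\frac q{b+q}. \tag{8}$$

## 3. Proof of the upper bounds and exactness of the constant $\varepsilon^*$.

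Take $a=b=t$ with $1<t<t^*$. Then (2) holds, and by (8) the defect is less than $q/(t+q)$. Letting $t\to t^*$ and $q\to1$ proves the first assertion of part 1.

For $0<\theta<1$ take $a=(1-\theta)/\theta$ and $b=1/a$. Then (2) holds because $\Phi>1$. As $q\to1$, the bounds (8) tend to $\theta$ and $1-\theta$. There are finitely many pairs, so the first assertion of part 4 follows. For $\theta=0$ or $1$ it suffices to let one player use a best reply.

Now consider the running time for a cyclic game. Round the edge payoffs down to multiples of $1/\lceil2/\delta\rceil$; this changes every regret by at most $\delta/2$. Choose rational $t\in[1.3,t^*)$ and $q>1$, with denominators $O(1/\delta)$, such that $q/(t+q)\le\varepsilon^*+\delta/2$. In Step 2 we may use $N=O(1/\delta)$ equally spaced points.

After multiplication by a common factor, each of the $N+2$ antagonistic games then has integer payoffs bounded by a polynomial in $1/\delta$. Values and optimal stationary strategies can be found in time polynomial in $|V|$ and the largest absolute value of a payoff /12/. Best replies and regrets are found by computing maximum cycle means /13/. This proves part 1.

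To prove part 2, we build a matrix from the function that makes Lemma 1 an equality. Let $t=t^*$, $\kappa=\kappa(t)$ and $q>1$. It suffices to construct a linearly solvable game with outcomes in $[0,t+1]^2$ and defect at least $1/q$.

Define the curve $z(k)=(\xi(k),\eta(k))$ by

$$z(k)=\begin{cases}\left(t-\ln\dfrac{k}{t-1},\ \ t-k\right),& t-1\le k\le\kappa,\\[2mm] \left(t-\dfrac1k,\ \ t-\kappa+\ln\dfrac k\kappa\right),&\kappa\le k\le t.\end{cases}$$

It is continuous and satisfies $\eta'=k\xi'$. Both coordinates decrease on the first arc and increase on the second. We have $z(t-1)=(t,1)$ and, since $\Phi(t)=t^2$, also $z(t)=(t-1/t,\ t^2-1)$. As $t\kappa>1$ and $t^2<2$, the curve lies in $(0,t]\times(0,1]$, and $\xi<1$ on the second arc.

Choose $t-1=k_1<\dots<k_N=t$ with $k_{i+1}\le qk_i$ and with $k_m=\kappa$ for some $m$. Write $z_i=(\xi_i,\eta_i)=z(k_i)$. Let $\gamma_i$ be the slope of the chord $z_iz_{i+1}$. From $\eta'=k\xi'$ we obtain $k_i\le\gamma_i\le k_{i+1}$. Put $\gamma_0=0$, $\gamma_N=t$ and $I_i=[\gamma_{i-1},\gamma_i]$, so that $\kappa\in I_m$.

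Let $f_k(x,y)=y-kx$. Then

$$f_k(z_{l+1})-f_k(z_l)=(\gamma_l-k)(\xi_{l+1}-\xi_l). \tag{9}$$

Hence the function $h$ equal to $f_k(z_i)$ for $k\in I_i$ is continuous on $[0,t]$. It decreases from $h(0)=1$ to $h(t)=0$, with slope $-\xi_i$ on $I_i$. We claim that, for $k\in I_i$ and $\xi_j\ge\xi_i$,

$$f_k(z_j)\ge h(k)\ \text{ if } j\ge i,\qquad f_k(z_j)\le h(k)\ \text{ if } j\le i. \tag{10}$$

Indeed, the sequence $\xi_l$ first decreases and then increases, so $\xi_l\le\xi_j$ for all $l$ between $i$ and $j$. On the union of the corresponding intervals $I_l$, the function $k\mapsto f_k(z_j)-h(k)$ is therefore non-increasing. It vanishes on $I_j$, which gives (10).

Introduce the points $O=(0,0)$, $z_0=(0,h(\kappa))$, $d_0=(1,t)$, and

$$d_i=(\xi_i+1/q,\ t)\quad(1\le i\le m),\qquad e_j=(t,\ \eta_j+1/q)\quad(m\le j\le N).$$

Let $z_i\vee z_j$ be whichever of $z_i,z_j$ has the larger abscissa (either one in case of a tie). Consider the following matrix of outcomes, in which White chooses the row.

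| | $\tau_i\ (1\le i\le m)$ | $\tau_0$ | $\tau_+$ | $\tau_-$ |
|---|---|---|---|---|
| $\sigma_0$ | $z_i$ | $z_0$ | $O$ | $O$ |
| $\sigma_-$ | $z_i$ | $z_0$ | $(t+1,0)$ | $O$ |
| $\sigma_j\ (m\le j\le N)$ | $z_i\vee z_j$ | $z_j$ | $e_j$ | $O$ |
| $\sigma_+$ | $d_i$ | $d_0$ | $(0,t+1)$ | $O$ |

Adjoin all rows that have $(0,t+1)$ in column $\tau_+$ and, in each other column, some entry already present in that column. Call these rows, including $\sigma_+$, *special*. Adjoining them does not change the set of entries of any column. Note that column $\tau_1$ contains only $z_1=(t,1)$ and $d_1$.

In every cell one of the players gains at least $1/q$ by deviating:

- In a special row, outside column $\tau_+$, we have $y\le t$, and Black moves to $\tau_+$.
- From $(0,t+1)$ or $e_j$, White moves to $\sigma_-$.
- From $O$ or $(t+1,0)$, Black moves to $\tau_1$.
- From $z_i$ in column $\tau_i$, $0\le i\le m$, White moves to $\sigma_+$.
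- From $z_j$ in row $\sigma_j$, $m\le j\le N$, Black moves to $\tau_+$.

It remains to find, for each linear function $f=\alpha x+\beta y$, a cell where $f$ is largest in its row and smallest in its column. When $\alpha<0<\beta$ we may assume that $f=f_k$ with $k>0$.

**Case 1.** $f=f_k$, $0<k\le\kappa$. Take $i\le m$ with $k\in I_i$, and the cell $(\sigma_0,\tau_i)$, where $f=h(k)$. In its row, $f(z_l)\le f(z_i)$ for $1\le l\le m$ by (9), and $f(O)\le f(z_0)=h(\kappa)\le h(k)$. In its column, $f(z_i\vee z_j)\ge h(k)$ by (10). Also $f(d_i)-f(z_i)=k_i-k/q\ge0$, since $k\le k_{i+1}\le qk_i$.

**Case 2.** $f=f_k$, $\kappa\le k\le t$. Take $j\ge m$ with $k\in I_j$, and the cell $(\sigma_j,\tau_0)$, where $f=h(k)$. In its row, $f(z_i\vee z_j)\le h(k)$ by (10), and $f(O)=0\le h(k)$. Also $f(e_j)-f(z_j)=1/q-k/k_j\le0$, since $k\ge k_{j-1}\ge k_j/q$. In its column, $f(z_l)\ge f(z_j)$ for $l\ge m$ by (9), and $f(z_0)=h(\kappa)\ge h(k)$. Finally,

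$$f(d_0)=t-k\ge(t-k)\xi_N=f(z_N)\ge h(k).$$

**Case 3.** $f=f_k$, $k>t$. By Case 2, $f_t\le0$ throughout row $\sigma_N$, and hence $f\le0$ there. Take the cell $(\sigma_N,\tau_-)$.

**Case 4.** $\alpha,\beta\ge0$. Take $(\sigma_0,\tau_1)$. Its entry $z_1$ is coordinatewise largest in its row and smallest in its column.

**Case 5.** $\alpha,\beta\le0$. Take any cell of column $\tau_-$.

**Case 6.** $\alpha>0>\beta$. The point $(0,t+1)$ minimizes $f$ on the whole square. Hence some special row consists entirely of column minima of $f$. Take the cell of that row where $f$ is largest.

The game is thus linearly solvable. After division by $t+1$ its defect is at least $\varepsilon^*/q$, which proves part 2.

## 4. Cyclic games with large defect and completion of the proof.

The graph below has $N$ levels. Black can increase his payoff by taking the play through more levels, but White can then cut off the last part of his route as a separate cycle. The move with which she does so in turn exposes her to a short cycle that is best for Black.

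Fix positive integers $\lambda_0,\dots,\lambda_N$, numbers $s,p_1,\dots,p_N\in[0,1]$, and a large integer $R$. Level $i$, for $1\le i\le N$, has Black positions $u_i,v_i$ and a White position $w_i$. They are joined by the following paths, whose interior vertices have one outgoing edge each. All the edges of a path carry the same payoffs.

| path | number of edges | payoffs |
|---|---|---|
| each of $u_i\to v_i$, $\ v_i\to w_i$, $\ w_i\to u_i$ | $1$ | $(0,1)$ |
| $w_i\to v_i$ | $R$ | $(1,0)$ |
| $v_{i+1}\to w_i$ for $i<N$ | $1$ | $(0,0)$ |
| $P_0:\ v_1\to u_1$ | $\lambda_0R^2$ | $(0,0)$ |
| $P_i:\ u_i\to u_{i+1}$ for $1\le i<N$ | $\lambda_iR^2$ | $(p_i,s)$ |
| $P_N:\ u_N\to w_N$ | $\lambda_NR^2$ | $(p_N,s)$ |

The initial position is $u_1$. We call this game a *ladder*. Put

$$\Lambda_i=\lambda_0+\dots+\lambda_i,\qquad x_i=\frac{\lambda_1p_1+\dots+\lambda_ip_i}{\Lambda_i},\qquad y_i=s\Big(1-\frac{\lambda_0}{\Lambda_i}\Big).$$

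**Lemma 3.** As $R\to\infty$ with the other parameters fixed, $Y(\sigma)\ge y_N-o(1)$ for every $\sigma$, and every pair satisfies

$$r_A\ge\min_{1\le i\le N}(p_i-x_i)-o(1)\qquad\text{or}\qquad r_B\ge\min\{1-s,\ y_N\}-o(1).$$

**Proof.** We first list the simple cycles. Levels $i$ and $i+1$ are joined only by $P_i$ and the edge $v_{i+1}w_i$. A simple cycle that meets several levels therefore uses both of these for each two consecutive levels that it meets. Its route within the levels is as follows:

- In an intermediate level it passes from $w_i$ to $v_i$ by the path of length $R$.
- In its first level it passes from $w_i$ to $u_i$ by the single edge or, if $i=1$, possibly through $v_1$ and $P_0$.
- In its last level it passes from $u_i$ to $v_i$ by the single edge or, if $i=N$, possibly through $P_N$ and $w_N$.

Adding the cycles that stay in one level, we obtain the complete list:

1) the triangles $T_i=u_iv_iw_i$, with outcome $(0,1)$;

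2) the cycles $U_i$ formed by the edge $v_iw_i$ and the path back to $v_i$, with outcome tending to $(1,0)$;

3) for each $0\le j\le i\le N$, one cycle $C_{ji}$ consisting of $P_j,\dots,P_i$ and $O(R)$ other edges.

The outcome of $C_{0i}$ tends to $(x_i,y_i)$. For $j\ge1$, the cycle $C_{ji}$ contains the edge $w_ju_j$, and Black's payoff on it tends to $s$. For $i\ge1$, White's payoff on $C_{ii}$ tends to $p_i$.

If $\sigma$ selects some edge $w_ju_j$, then Black can go from $u_1$ to $u_j$ and obtain $T_j$. Otherwise he can obtain $C_{0N}$. This proves the bound on $Y(\sigma)$.

Now consider the cycle in which the play of a given pair ends.

**Case 1.** The cycle is $U_i$ or $C_{00}$. Black receives $o(1)$, so $r_B\ge y_N-o(1)$.

**Case 2.** The cycle is $T_i$. Black's strategy selects $v_iw_i$, so White can obtain $U_i$, and $r_A\ge1-o(1)$.

**Case 3.** The cycle is $C_{ji}$ with $j\ge1$. White's strategy selects $w_ju_j$, so Black can obtain $T_j$, and $r_B\ge1-s-o(1)$.

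**Case 4.** The cycle is $C_{0i}$ with $i\ge1$. White can close its segment from $u_i$ to $w_i$ by the move $w_iu_i$. This gives $C_{ii}$, and $r_A\ge p_i-x_i-o(1)$.

In Cases 2–4 the new cycle meets the old one and is therefore reachable. The lemma is proved.

We now prove part 3. Given $\varepsilon\in[0,\varepsilon_0)$, choose a rational $\rho\in(\varepsilon,\varepsilon_0)$, and put $s=1-\rho$ and $t=s/\rho>t_0$. Take

$$p_i=\rho+is/N,\qquad \Lambda_i=\lambda_0(1+t/N)^i,$$

with $\lambda_0$ such that all the $\Lambda_i$ are integers. Since $\rho\lambda_i=(s/N)\Lambda_{i-1}$, we have

$$\frac{is}{N}\Lambda_i-\frac{(i-1)s}{N}\Lambda_{i-1}=\lambda_ip_i .$$

Hence $x_i=is/N$ and $p_i-x_i=\rho$. Also $1-s=\rho$, and as $N\to\infty$

$$y_N=s\big(1-(1+t/N)^{-N}\big)\to\rho\,t(1-e^{-t})>\rho .$$

Choosing first $N$ and then $R$ large enough, we obtain from Lemma 3 a ladder $\Gamma$ with no $\varepsilon$-equilibrium and with $Y(\sigma)>\varepsilon$ for all $\sigma$. It depends only on $\varepsilon$.

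For NP-hardness we encode satisfiability by paths that avoid forbidden pairs of vertices, as in /14/, and attach an equilibrium-free game, as in /6/. Let a formula in conjunctive normal form have non-empty clauses numbered $1,\dots,m$. Add to $\Gamma$ the Black positions $o$, $\bot$ and $g_1,\dots,g_{m+1}$, where $o$ is the new initial position. For each literal $\ell$ of clause $j$, add a Black position $(j,\ell)$ and a White position $(j,\ell)'$. The new edges are

$$o\to u_1,\quad o\to g_1,\quad g_j\to(j,\ell)\to(j,\ell)'\to g_{j+1},\quad (j,\ell)\to\bot,$$

together with the *backward* edges $(j,\ell)'\to(i,\bar\ell)$ for all $i<j$ such that clause $i$ contains the negation $\bar\ell$. All these edges have payoffs $(1,0)$. Finally, $g_{m+1}$ has a loop with payoffs $(0,1)$, and $\bot$ has a loop with payoffs $(0,0)$.

Suppose that the formula has a satisfying assignment. Let Black move to $g_1$, choose a true literal at each $g_j$, $j\le m$, and move from $(j,\ell)$ to $\bot$ exactly when $\ell$ is false. Let White use no backward edge. The outcome is $(0,1)$, which Black cannot improve. Any backward edge that White can reach leads to a false literal and then to $\bot$. The pair is therefore an exact equilibrium.

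Suppose that the formula is unsatisfiable, and consider any pair. If the play enters $\Gamma$, one of the regrets exceeds $\varepsilon$. If it enters neither $\Gamma$ nor $g_{m+1}$, Black receives $0$ and gains more than $\varepsilon$ by entering $\Gamma$.

In the remaining case the play reaches $g_{m+1}$ along a simple path. It uses no backward edge, since after a backward edge from clause $j$ it would have to pass through $g_j$ a second time. It thus selects one literal from each clause, and two of the selected literals are complementary. By taking the backward edge between them, White closes a cycle and raises her payoff from $0$ to $1$. So there is no $\varepsilon$-equilibrium.

This proves part 3. Regrets can be computed in polynomial time /13/, which gives the membership in NP stated in the corollary.

It remains to prove the second assertion of part 4. For a rational $\mu\in(0,1)$, take the ladder with

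$$N=1,\qquad p_1=1,\qquad \lambda_1/\Lambda_1=\mu,\qquad s=1/(1+\mu).$$

By Lemma 3, every pair has $r_A\ge1-\mu-o(1)$ or $r_B\ge\mu/(1+\mu)-o(1)$. The two limits add up to $1-\mu^2/(1+\mu)$, which exceeds $S$ for small $\mu$. Choose positive $\theta_A,\theta_B$ with sum $S$ strictly below the respective limits, and then take $R$ large. This completes the proof of the theorem.

**Remark.** The theorem has no analogue for relative error. In the last ladder take $s=\mu$ instead. The four cases of Lemma 3 then show that, for large $R$, at every pair one of the players can obtain more than $1/(2\mu)$ times his current payoff. Here $\mu$ is arbitrarily small, and the game has only three positions with a choice of move.
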